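# Learning, Vocabulary, and Strategic Stability in Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome is strategically stable in the sense of Kohlberg and Mertens (1986) if it survives every small tremble, whereas a steady state of a learning process generates only one pattern of off-path play. This paper shows that cheap talk can close the gap. In the steady-state model of Fudenberg and He (2018), let senders attach a costless word to their signal. Suppose that receivers' priors have full support but thin tails at zero frequencies, so that each word carries an initial association with the sender's types. Suppose also that senders become patient at a mild minimum rate as receivers become long-lived. For almost every finite signaling game and generic associations, I characterize the limits of steady-state outcomes exactly. When the associations are sufficiently varied, as they are with high probability in a large random vocabulary, an equilibrium outcome of the original game is such a limit if and only if it is strategically stable. Limits in which talk is informative are characterized by the same test of unsent signals.

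## 1 Introduction

What can happen in a signaling game depends on what the receiver would make of signals that nobody sends. The best-known restrictions on these inferences are the Intuitive Criterion, D1, universal divinity, and never-a-weak-best-response (Cho and Kreps, 1987; Banks and Sobel, 1987). In generic games they are all implied by the strategic stability of Kohlberg and Mertens (1986). None of these concepts says how players would come to hold the required beliefs.

Fudenberg and Kreps (1988) proposed that the answer should come from learning, and Fudenberg and He (2018) derived a refinement from the steady states of a population of Bayesian learners. That refinement and its successors differ from strategic stability, and there is a reason to expect this. Stability requires an outcome to survive *every* small tremble. A steady state supplies *one* pattern of rare play, and so one test.

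This paper shows that a single steady state can apply all of the tests at once if senders can talk. Suppose that a sender accompanies her signal with a costless word, and that receivers initially associate different words with different mixtures of types. Each word then puts the signal to its own test. A deviating sender can choose her word, so an outcome persists only if it passes every one of them. With enough variety in the associations, this is strategic stability. Conversely, a stable outcome passes whichever tests the vocabulary contains.

The words need no literal meaning, and their associations can be drawn at random. Nobody reasons about the equilibrium or about other players' payoffs. Besides generic payoffs and associations, the result needs two assumptions.

1. **Thin tails.** Receivers' prior densities vanish very quickly as the frequency of a signal–word pair approaches zero. Data eventually correct any fixed error, but the prior governs the interpretation of sufficiently rare events.
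2. **Patience.** Senders' planning horizons do not grow too slowly relative to receivers' lifetimes. Any positive power of the lifetime is fast enough.

### 1.1 A Toy Example

The sender has type $\theta_1$ with probability $3/4$ and type $\theta_2$ otherwise. She can stay **Out**, which pays both players 0, or come **In**, with the following payoffs.

| signal: **In** | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $\theta_1$ | $-2,\ 3$ | $1,\ 2$ | $-1,\ 0$ |
| $\theta_2$ | $-1,\ 0$ | $1,\ 2$ | $-2,\ 3$ |

Let $p$ be the receiver's probability of $\theta_1$. He chooses $a_1$ if $p>2/3$, $a_3$ if $p<1/3$, and $a_2$ in between.

There are two equilibrium outcomes. In the first, both types stay out. In the second, $\theta_2$ enters, $\theta_1$ enters with probability $2/3$, and the receiver puts probabilities $1/3$ and $2/3$ on $a_1$ and $a_2$.

Each type is the only one attracted by some mixed best reply. Staying out therefore survives the Intuitive Criterion, D1, never-a-weak-best-response, and the justified communication equilibrium of Clark and Fudenberg (2021). Since $a_1$ is a best reply to the prior, it also satisfies the compatibility criterion of Fudenberg and He (2018). But it is not strategically stable. The game is a variant of the examples that Cho and Kreps use to separate stability from simpler criteria.

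Now let entrants talk. Under the priors studied here, each word has a *connotation* $(c_1,c_2)$. A typical receiver estimates the mass of type $\theta_k$ who enter with that word as the larger of the true mass and $\varepsilon c_k$, where $\varepsilon$ vanishes as lifetimes grow.

A word with connotation $(3,1)$ does not disturb the first outcome. If it is hardly used, receivers hold $p=3/4$ and choose $a_1$.

Add a word with connotation $(4,3)$. If this word is hardly used, receivers hold $p=4/7$ and choose $a_2$, which attracts both types. Can experience restore deterrence? To raise $p$ to $2/3$, type $\theta_1$ must keep using the word. She will do so only if $a_2$ has probability at least $2/3$, and then $\theta_2$ strictly gains from entering. To lower $p$ to $1/3$, type $\theta_2$ must keep using the word, and then $\theta_1$ strictly gains. So one ambiguous word eliminates the unstable outcome.

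### 1.2 Outline and Overview of Results

Section 2 describes the model. Section 3 defines a *defense* of an outcome against a tremble, and recalls that a generic outcome is stable exactly when it can be defended against every tremble at every unsent signal. Section 4 shows that patient senders make few mistakes and that receivers behave as though each connotation were a tremble.

Section 5 contains the results, all for generic games.

- **Theorem 1.** With a generic vocabulary and patient senders, the steady-state outcomes converge to the set of equilibrium outcomes that can be defended against the connotations of the available words.
- **Theorem 2.** If the vocabulary is also rich, this set no longer depends on the priors. An equilibrium outcome of the original game belongs to it if and only if it is strategically stable.
- **Theorem 3.** When both populations have the same lifetime and the receiver's limiting on-path choices are strict, the necessity half holds at any relative rates of patience and lifetime. This includes the order of limits in Fudenberg and He (2018).

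The harder half of Theorem 1 is that every outcome passing the tests is approached by steady states. Words can serve as synonyms, so equilibria come in continua, and nothing guarantees that these have nonzero index. The proof uses a parity argument to find a part of the continuum that does.

### 1.3 Related Work

The model descends from Fudenberg and Levine (1993), with the geometric lifetimes and Gittins-index senders of Fudenberg and He (2018). Fudenberg and He (2020) add knowledge of payoffs and obtain bounds on learning outcomes that enclose divine equilibrium. Fudenberg and He (2026a) prove convergence to Nash equilibrium at arbitrary relative rates of patience and lifetime.

Fudenberg and He (2026b) characterize the limit outcomes of generic signaling games when planning horizons are comparable to lifetimes. Their limits include every Mertens-stable outcome, but can violate the Intuitive Criterion and can omit outcomes that are stable in the sense of Kohlberg and Mertens. In their model receivers' priors behave like Dirichlet densities near the boundary, and so are overwhelmed by senders' experiments. Fudenberg, He, and Imhof (2017) show that such a boundary condition matters for inference from rare events. The priors used here do not satisfy it.

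The closest precedent is Clark and Fudenberg (2021), from whom I take the idea of adding cheap talk to steady-state learning and letting receivers' initial interpretations drive selection. Their receivers initially trust claims about the sender's type. They obtain a necessary condition that resembles never-a-weak-best-response and does not imply sequential equilibrium. Here variety replaces trust, and the condition is strategic stability, which is both necessary and sufficient.

The use of a rich language to test equilibria goes back to Farrell (1993). Govindan and Wilson (2006) derive stability axiomatically, using games with redundant strategies. Demichelis and Ritzberger (2003) give conditions under which asymptotically stable components of evolutionary dynamics contain strategically stable sets. Clark, Fudenberg, and He (2022) show that learning need not support forward induction in general extensive forms.

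## 2 Model

### 2.1 Signaling Game Notation

A signaling game $\Gamma$ has a set $\Theta$ of $n$ sender types with a strictly positive prior $\lambda$, a finite set $S$ of signals, and a finite set $A_s$ of receiver actions after each signal $s$. The payoffs of the sender and receiver are $u_1(\theta,s,a)$ and $u_2(\theta,s,a)$.

Given a finite set $M$ of words, $\Gamma^M$ is the game in which the sender chooses an *utterance* $i=(s,m)$ from $I=S\times M$. Words do not affect payoffs. Write $s_i$ for the signal in utterance $i$.

A sender strategy is a list $x=(x_i)_{i\in I}$ with $x_i\in\mathbb R_+^\Theta$ and $\sum_i x_i=\lambda$. Here $x_i(\theta)$ is the mass of type $\theta$ who say $i$. A receiver strategy is a list of responses $\alpha_i\in\Delta(A_{s_i})$. The *outcome* of $(x,\alpha)$ is the induced distribution of $(\theta,s,a)$, so it omits the words. Every equilibrium outcome of $\Gamma$ is also one of $\Gamma^M$.

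For a single response $\alpha\in\Delta(A_s)$, let $u_s(\alpha)=(u_1(\theta,s,\alpha))_{\theta\in\Theta}$. For $y\in\mathbb R_+^\Theta$, let
$$B_s(y)=\arg\max_{\alpha\in\Delta(A_s)}\ \sum_\theta y(\theta)u_2(\theta,s,\alpha).$$
Write $|y|$ for the sum of the coordinates of $y$, and $\vee$ for the coordinatewise maximum.

### 2.2 Learning by Individual Agents

Agents are randomly matched each period to play $\Gamma^M$. They believe that the opposing population's aggregate strategy is constant, and they learn about it from their own matches.

A sender keeps her type for life and sees the response to the utterance she chose. She survives each period with probability $\gamma_1<1$ and has discount factor $\delta\le1$, so she maximizes payoffs discounted by $\beta=\delta\gamma_1$. Her beliefs about the responses to different utterances are independent, and each has full support. They may depend on her type and on the utterance.

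A receiver survives with probability $\gamma_2<1$, so his expected lifetime is $T=1/(1-\gamma_2)$. After each match he sees the sender's type as well as her utterance. His actions do not affect what he learns, so he plays myopic best replies.

Fix a continuous decreasing function $\Lambda:(0,\infty)\to(0,\infty)$ such that
$$\lim_{p\to0}\Lambda(tp)/\Lambda(p)=\infty\quad\text{for every }t\in(0,1).\tag{1}$$
An example is $\Lambda(p)=e^{1/p}$.

**Definition 1.** A *vocabulary* $\mathbf c$ assigns to each utterance $i$ a *connotation* $c_i\in\mathbb R^\Theta$, which is either strictly positive or zero. The receivers' prior is independent across types. Its density on the distribution $p\in\Delta(I)$ of type $\theta$'s utterances is proportional to
$$h_\theta(p)\prod_{i:\,c_i\ne0}\exp\left[-\Lambda\!\left(\frac{\lambda(\theta)p_i}{c_i(\theta)}\right)\right],$$
where $h_\theta$ is bounded above and below by positive multiples of a Dirichlet density.

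These priors have full support. The larger is $c_i(\theta)$, the harder it is to persuade a receiver that type $\theta$ almost never says $i$. Setting all connotations to zero recovers the receiver priors of Fudenberg and He (2018).

Let $\varepsilon=\varepsilon(T)$ solve $\Lambda(\varepsilon)=T\varepsilon$. Then $\varepsilon\to0$ as $T\to\infty$. Iterating (1) shows that $\Lambda(p)$ eventually exceeds every power of $1/p$, so
$$T^{-b}=o(\varepsilon)\quad\text{for every }b>0.\tag{2}$$
In the example, $\varepsilon\sim1/\log T$.

### 2.3 Random Matching and Aggregate Play

There is a continuum of agents, and those who die are replaced by newborns. A share $(1-\gamma_k)\gamma_k^t$ of population $k$ has age $t$. For each parameter vector $(\delta,\gamma_1,\gamma_2)$, fix optimal policies, breaking ties arbitrarily.

The *aggregate sender response* $\mathscr R_1[\alpha]$ is the sender strategy obtained by averaging over ages and histories when all responses are drawn from $\alpha$. The *aggregate receiver response* $\mathscr R_2[x]$ is defined in the same way. A *steady state* is a profile with $x=\mathscr R_1[\alpha]$ and $\alpha=\mathscr R_2[x]$; see Fudenberg and He (2018, Proposition 2). Both maps are uniform limits of polynomials, so steady states exist by Brouwer's theorem.

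The game and the priors stay fixed while the parameters vary.

**Definition 2.** A sequence of parameters is *patient* if $T\to\infty$ and $(1-\beta)^b=o(\varepsilon)$ for every $b>0$.

By (2), a sequence with $T\to\infty$ is patient whenever the planning horizon $1/(1-\beta)$ is at least some fixed positive power of $T$. This covers $\gamma_1=\gamma_2$ with $\delta=1$, and the balanced sequences of Fudenberg and He (2026b). By diagonalization, results for all patient sequences also cover the iterated limit in which $\gamma_1$ and $\delta$ tend to 1 before $\gamma_2$ does.

## 3 Defenses and Strategic Stability

Suppose that the sender types have payoffs $z\in\mathbb R^\Theta$ and tremble onto signal $s$ in proportions $c$. Types who are indifferent about sending $s$ may add to the tremble. The question is whether they can do so in a way that leads the receiver to deter everyone.

**Definition 3.** A pair $(y,\alpha)\in\mathbb R_+^\Theta\times\Delta(A_s)$ is a *defense of $z$ at $s$ against $c\in\mathbb R^\Theta_+$* if
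$$\alpha\in B_s(c+y),\qquad u_s(\alpha)\le z,\qquad y(\theta)=0\ \text{ whenever }u_1(\theta,s,\alpha)<z(\theta).$$
The pair $(s,\alpha)$ is *active at $z$* if $(y,\alpha)$ is a defense against $0$ for some $y\neq0$.

A profile is a Nash equilibrium with sender payoffs $z$ exactly when each $(x_i,\alpha_i)$ is a defense of $z$ against $0$. Let $Z$ be the set of equilibrium sender payoff vectors of all the games obtained from $\Gamma$ by offering the sender a finite list of utterances. A signal may appear in the list any number of times, including zero.

Cheap talk makes $\Gamma^M$ nongeneric as an extensive form, so the next result does not follow from the usual genericity theorems. Its finiteness conclusion parallels that of Park (1997) for pure cheap talk.

**Proposition 1.** *For all payoffs $(u_1,u_2)$ outside a Lebesgue-null set, the following hold.*

*(i) $Z$ is finite.*

*(ii) Each $z\in Z$ has finitely many active pairs $(s^j,\alpha^j)$. Every equilibrium with payoffs $z$ uses all of them, and the vector $y^j$ of type masses using pair $j$ is the same in all such equilibria. In particular, $z$ determines the outcome.*

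*The support of $y^j$ is the set of types who get $z(\theta)$ from pair $j$, and the support of $\alpha^j$ is the set of pure best replies to $y^j$. These indifference conditions and $\sum_jy^j=\lambda$ form a nonsingular linear system for $z$, the $y^j$, and the $\alpha^j$.*

*(iii) Let $c$ be strictly positive and lie outside a certain finite union of proper linear subspaces. Let $(y,\alpha)$ be a defense of $z\in Z$ at $s$ against $c$, with $(s,\alpha)$ not active. Then the support of $y$ is the set of indifferent types, and the support of $\alpha$ is the set of pure best replies to $c+y$. The indifference conditions form nonsingular linear systems for $\alpha$ and for $y$. In particular, there are finitely many such defenses.*

The proof is in Appendix A.1. Call a game *generic* if it satisfies the conditions (G1)–(G3) used there; the toy example does. Call $c$ *generic* if it is as in part (iii), and call a vocabulary generic if all its connotations are.

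An outcome of $\Gamma$ is *strategically stable* if, whenever sufficiently small positive lower bounds are placed on the probabilities of all moves, the constrained game has an equilibrium with a nearby outcome.

**Definition 4.** An equilibrium outcome of $\Gamma^M$ is *fully defensible* if its sender payoffs have a defense at every unsent signal against every strictly positive $c$.

**Proposition 2** (Banks and Sobel, 1987; Cho and Kreps, 1987). *In a generic game, an equilibrium outcome of $\Gamma$ is strategically stable if and only if it is fully defensible.*

Appendix A.2 gives a short proof in the present notation.

## 4 The Aggregate Sender and Receiver Responses

### 4.1 The Aggregate Sender Response

A sender uses an inferior utterance either while she is still experimenting or after bad luck has led her to abandon a better one. The first lemma bounds both sources of error, uniformly in the receivers' strategy.

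**Lemma 1.** *For every $\Delta>0$ there are $C,b>0$ such that the following holds for all $\beta$ close enough to 1 and all $\alpha$. If type $\theta$'s payoff from utterance $j$ exceeds her payoff from utterance $i$ by at least $\Delta$, then*
$$\mathscr R_1[\alpha]_i(\theta)\le C(1-\gamma_1)^{1/2}+C\min\Big\{(1-\beta)^b,\ 1-\max_a\alpha_j(a)\Big\}.$$

The proof is in Appendix A.3. Since $1-\gamma_1\le1-\beta$, the bound is $o(\varepsilon)$ along a patient sequence.

### 4.2 The Aggregate Receiver Response

Let $\hat x_i(\theta)$ be a receiver's posterior mean of $x_i(\theta)$. His belief on hearing $i$ is proportional to $\hat x_i$, so he chooses an action in $B_{s_i}(\hat x_i)$.

**Lemma 2.** *Fix $\eta>0$. The following hold uniformly in the sender strategy $x$ as $T\to\infty$.*

*(i) The share of receivers for whom*
$$\big|\hat x_i(\theta)-\max\{x_i(\theta),\varepsilon c_i(\theta)\}\big|>\eta\,(x_i(\theta)+\varepsilon)$$
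*for some $i$ and $\theta$ tends to zero.*

*(ii) The share for whom $|\hat x_i(\theta)-x_i(\theta)|>\eta$ for some $i$ and $\theta$ is $O(T^{-1/2})$.*

The proof is in Appendix A.4. The floor $\varepsilon c_i$ responds so slowly to sample size that receivers of different ages agree on it. Their aggregate response is therefore close to a best reply to a single belief, as sequential equilibrium requires.

The next lemma converts these two estimates into defenses.

**Lemma 3.** *Fix $s$ and $z$. Consider a sequence along which $\varepsilon\to0$, $c_i\to\bar c$ with $\bar c$ strictly positive, and $(x_i,\alpha_i)\to(\bar x,\bar\alpha)$. Suppose that*

*(a) $u_s(\bar\alpha)\le z$, and $x_i(\theta)=o(\varepsilon)$ whenever $u_1(\theta,s,\bar\alpha)<z(\theta)$;*

*(b) $\bar\alpha\in B_s(\mu)$ for every limit point $\mu$ of $(x_i\vee\varepsilon c_i)/|x_i\vee\varepsilon c_i|$.*

*Then $(\bar x,\bar\alpha)$ is a defense of $z$ against $0$. If $|x_i|/\varepsilon$ is unbounded, then $(s,\bar\alpha)$ is active at $z$. If it is bounded, then $\bar\alpha$ belongs to a defense of $z$ against $\bar c$.*

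*Proof.* The first claim follows from (a) if $\bar x=0$, and from (a) and (b) with $\mu=\bar x/|\bar x|$ otherwise.

If $|x_i|/\varepsilon$ is unbounded, pass to a subsequence on which it diverges and $x_i/|x_i|\to\mu$. By (a), $\mu$ is supported on the indifferent types. By (b), $(\mu,\bar\alpha)$ is a defense against $0$.

If it is bounded, let $y$ be a limit point of $(x_i/\varepsilon-c_i)\vee0$. By (a), $y$ is supported on the indifferent types. By (b), $\bar\alpha\in B_s(\bar c+y)$. ∎

## 5 Steady State Implications for Aggregate Play

### 5.1 The Limit Outcomes of a Given Vocabulary

Let $O(\mathbf c)$ be the set of equilibrium outcomes of $\Gamma^M$ whose sender payoffs have a defense at every unsent signal $s$ against $c_{(s,m)}$ for every word $m$. In a generic game this set is finite.

**Theorem 1.** *Fix a generic game and a patient sequence.*

*(i) For any vocabulary, every limit point of steady-state outcomes belongs to $O(\mathbf c)$.*

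*(ii) For a generic vocabulary, every element of $O(\mathbf c)$ is the limit of steady-state outcomes along the whole sequence.*

*Thus, for a generic vocabulary, the set of steady-state outcomes converges to $O(\mathbf c)$ in the Hausdorff metric.*

*Proof of (i).* Take steady states converging to $(\bar x,\bar\alpha)$, and let $z(\theta)=\max_iu_1(\theta,s_i,\bar\alpha_i)$. Lemma 1 gives condition (a) of Lemma 3 for every utterance. Lemma 2(ii) gives $\bar\alpha_i\in B_{s_i}(\bar x_i)$. So the limit is an equilibrium with payoffs $z$.

Let $i$ have an unsent signal. If $c_i=0$, then $(0,\bar\alpha_i)$ is the required defense. Otherwise $|x_i|+\varepsilon$ is at most a constant times $|x_i\vee\varepsilon c_i|$. By Lemma 2(i), all but a vanishing share of receivers then hold beliefs close to the normalization of $x_i\vee\varepsilon c_i$. This gives condition (b).

By Proposition 1(ii), no pair involving an unsent signal is active. Lemma 3 therefore yields a defense against $c_i$. ∎

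Part (ii) is proved in Appendix A.5. The proof builds a region in which a static version of the model has odd fixed-point index. It starts with one word for each active pair and adds the remaining words.

At an unsent signal, each word is assigned to one of its defenses, and this preserves parity. At a sent signal, the extra words may have to become synonyms, and a careless assignment can make the index even. A symmetry argument shows that one of two assignments always works. Lemmas 1 and 2 then transfer the index to the learning model.

### 5.2 A Rich Vocabulary Selects the Stable Outcomes

**Definition 5.** A vocabulary is *$r$-rich* if, for every signal $s$ and belief $\mu\in\Delta(\Theta)$, some word $m$ has $c_{(s,m)}\ne0$ and $c_{(s,m)}/|c_{(s,m)}|$ within distance $r$ of $\mu$.

**Theorem 2.** *For every generic game there is $r>0$ such that the following hold for every $r$-rich vocabulary and every patient sequence.*

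*(i) Every limit point of steady-state outcomes is a fully defensible equilibrium outcome of $\Gamma^M$.*

*(ii) If the vocabulary is generic, the set of steady-state outcomes converges to the set of all fully defensible equilibrium outcomes of $\Gamma^M$. In particular, an equilibrium outcome of $\Gamma$ is a limit of steady-state outcomes if and only if it is strategically stable.*

*Proof.* Fix $z\in Z$ and a signal $s$ with no active pair at $z$. The set of $c$ against which $z$ has a defense at $s$ is a cone.

This cone is closed. To see this, let $(y^k,\alpha^k)$ be defenses against $c^k\to c$. If $y^k$ were unbounded, a limit point of $(y^k/|y^k|,\alpha^k)$ would give an active pair. So a subsequence converges, and its limit is a defense against $c$.

Hence, if some strictly positive $c$ admits no defense, there is an open ball in $\Delta(\Theta)$ none of whose points admits one. There are finitely many pairs $(z,s)$. Choose one such ball for each pair that has one, and take $r$ smaller than all their radii.

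For an $r$-rich vocabulary, $O(\mathbf c)$ is then exactly the set of fully defensible equilibrium outcomes. Apply Theorem 1 and Proposition 2. ∎

The vocabulary does not have to be tailored to the game. Suppose that the connotations are drawn independently from a distribution with a positive density on $\mathbb R_{++}^\Theta$. The vocabulary is then generic with probability one. Covering $\Delta(\Theta)$ with finitely many small balls shows that the probability that it fails to be $r$-rich falls exponentially in $|M|$. Also, part (i) continues to hold if one adds any number of words with zero connotations.

In many applications, all types agree on which responses are desirable. Talk is then uninformative in equilibrium, and the conclusion can be stated entirely in terms of $\Gamma$.

**Corollary 1.** *In the setting of Theorem 2(ii), suppose that after each signal all types have the same strict ranking of the mixed actions that are best replies to some belief. Then the set of steady-state outcomes converges to the set of strategically stable outcomes of $\Gamma$.*

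*Proof.* In an equilibrium of $\Gamma^M$, two words used with the same signal must receive the same response, since otherwise no type would use the worse one. Merging the words gives an equilibrium of $\Gamma$ with the same outcome. ∎

### 5.3 Other Rates and Other Receivers

Fudenberg and He (2018) let lifetimes grow before patience. Along such sequences, senders who abandon a good signal after unlucky responses can outnumber the floors $\varepsilon c_i$. Lemma 1 shows that this does not happen when on-path responses are nearly deterministic.

As in that paper, call a profile *on-path strict for the receiver* if $B_{s_i}(x_i)$ is a single action whenever $x_i\ne0$.

**Theorem 3.** *Fix a generic game and any vocabulary. Let $\gamma_1=\gamma_2\to1$ and $\delta\to1$ at arbitrary relative rates. If steady states converge to a profile that is on-path strict for the receiver, then its outcome belongs to $O(\mathbf c)$. If the vocabulary is $r$-rich, with $r$ as in Theorem 2, the outcome is fully defensible.*

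*Proof.* Since $\beta\to1$, Lemma 1 shows that the limiting sender strategy is a best reply. Fix $\theta$ and an utterance $j$ that she uses in the limit. By strictness and Lemma 2(ii), $1-\max_a\alpha_j(a)=O(T^{-1/2})$.

By Lemma 1 and (2), type $\theta$ therefore puts mass $o(\varepsilon)$ on every utterance that is suboptimal in the limit. This was the only use of patience in the proof of Theorem 1(i). ∎

Thin tails serve two purposes. They let the prior outweigh senders' experiments, and they make receivers of different ages agree. Dirichlet priors can do the same if they are strong and all receivers have equal amounts of data.

**Corollary 2.** *Suppose instead that each receiver best replies to an independent sample of exactly $T$ matches. Let his priors be independent across types and Dirichlet with parameters $(Kc_i(\theta))_{i\in I}$, where all connotations are positive. Put $\varepsilon=K/T$. Call a sequence patient if $K\to\infty$, $\varepsilon\to0$, and $(1-\beta)^b=o(\varepsilon)$ for every $b>0$. Then Theorems 1 and 2 continue to hold.*

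*Proof.* Let $N_{i\theta}$ count the observations of type $\theta$ saying $i$. Then
$$\hat x_i(\theta)=\lambda(\theta)\,\frac{Kc_i(\theta)+N_{i\theta}}{\sum_j\big(Kc_j(\theta)+N_{j\theta}\big)}.$$
The denominator divided by $T$ tends to $\lambda(\theta)$ in probability. The count $N_{i\theta}$ has mean $Tx_i(\theta)$ and standard deviation at most $(Tx_i(\theta)+K)/\sqrt K$.

So Lemma 2(i) holds with $x_i+\varepsilon c_i$ in place of $x_i\vee\varepsilon c_i$. In particular, the share in Lemma 2(ii) tends to zero, which is all that Theorems 1 and 2 use. Make the same replacement in Lemma 3 and Appendix A.5, where the mass of a defense is now read off as $y=x_i/\varepsilon$. The arguments are otherwise unchanged. ∎

## 6 Discussion

The two populations play different roles in these results. Senders' experiments ensure that they find any word that works. Receivers' priors determine the tests that an outcome faces. Any one prior association is arbitrary, but a rich vocabulary removes the dependence on which associations receivers happen to hold.

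Some condition that lets those associations matter is essential. With Dirichlet-like priors and horizons comparable to lifetimes, experiments determine off-path beliefs, and Fudenberg and He (2026b) show that a different refinement results. Taken together, the two analyses suggest that whether strategic stability is the right prediction depends on how readily receivers come to believe that something almost never happens.

The results have three limitations. They concern steady states, and do not show that play converges to one. When lifetimes grow arbitrarily faster than patience, I prove only necessity, and only for profiles that are on-path strict for the receiver. Finally, outcomes that require informative talk are characterized by full defensibility. I do not claim that for them this coincides with strategic stability in the nongeneric game $\Gamma^M$.

## A Appendix – Relegated Proofs

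### A.1 Proof of Proposition 1

The proof uses a bound on incidences among hyperplanes with generic normals. It is the generalized Singleton bound for a generic linear code (Brakensiek, Gopi, and Makam, 2023, Definition 1.8 and Theorem 1.12). A geometric form appears in Athanasiadis (1999).

**Fact 1.** *Let $N>d\ge1$. For almost every choice of linear functionals $\varphi_1,\dots,\varphi_N$ on $\mathbb R^d$, the following holds for every $v\in\mathbb R^N$ and all distinct points $q_1,\dots,q_k$ with $k\ge2$. At most $N+(k-1)d-1$ pairs $(h,l)$ satisfy $\varphi_h(q_l)=v_h$.*

**Step 1: The genericity conditions.** For $\Theta'\subseteq\Theta$ and nonempty $A'\subseteq A_s$, let $V(s,\Theta',A')$ be the space of $y\in\mathbb R^\Theta$ that vanish outside $\Theta'$ and make $\sum_\theta y(\theta)u_2(\theta,s,a)$ constant over $a\in A'$. Define $V^1(s,\Theta',A')$ in the same way from $u_1$.

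Given $z$, put
$$\Theta(s,\alpha)=\{\theta:u_1(\theta,s,\alpha)=z(\theta)\},\qquad e(s,\alpha)=|\Theta(s,\alpha)|-|\operatorname{supp}\alpha|+1.$$
Almost all payoffs satisfy the following conditions.

- **(G1)** Each $V(s,\Theta',A')$ has dimension $\max\{|\Theta'|-|A'|+1,0\}$. Every sum of one or more such spaces has the same dimension as the corresponding sum of the spaces $V^1$.
- **(G2)** Every sum of spaces $V$ that contains $\lambda$ equals $\mathbb R^\Theta$.
- **(G3)** For every $z$, the sum of $e(s,\alpha)$ over all pairs with $e(s,\alpha)>0$ is at most $n$.

The dimensions in (G1) are determined by ranks of matrices whose entries are polynomial in the payoffs. They take their generic values outside a null set.

For (G2), multiplying each $u_2(\theta,\cdot,\cdot)$ by $t_\theta>0$ has the same effect on the condition as multiplying each $\lambda(\theta)$ by $t_\theta$. For fixed $u_2$, almost every $t$ moves $\lambda$ off the finitely many proper sums. Fubini's theorem then shows that the exceptional set of $u_2$ is null.

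For (G3), regard $(s,\alpha)$ as a point in the simplex of distributions over all signal–action pairs. Let $d$ be the dimension of this simplex; the case $d=0$ is trivial. Consider its $d+1$ facet hyperplanes, and the $n$ hyperplanes on which type $\theta$'s expected payoff is $z(\theta)$. The point $(s,\alpha)$ lies on exactly $d+e(s,\alpha)$ of these $N=n+d+1$ hyperplanes.

The property in Fact 1 is invariant under linear changes of coordinates and rescaling of the functionals. These operations carry any $d+1$ functionals in general position to the facet normals. So the property holds for almost every $u_1$. For $k\ge2$ distinct pairs it gives $\sum e\le N-d-1=n$. For a single pair, $e\le n$ is immediate.

**Step 2: Parts (i) and (ii).** Take an equilibrium with payoffs $z$, and merge the utterances that have the same signal and response. This gives distinct active pairs $(s^j,\alpha^j)$ with nonzero masses $y^j$ summing to $\lambda$.

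Let $\Theta_j$ be the support of $y^j$, let $A_j$ be the set of pure best replies to $y^j$, and let $V_j=V(s^j,\Theta_j,A_j)$. Since $0\ne y^j\in V_j$, (G1) gives
$$1\le\dim V_j=|\Theta_j|-|A_j|+1\le e(s^j,\alpha^j).$$
By (G2) and (G3),
$$n\le\sum_j\dim V_j\le\sum_je(s^j,\alpha^j)\le n.$$
Equality therefore holds throughout. It follows that $\Theta_j=\Theta(s^j,\alpha^j)$, that $A_j=\operatorname{supp}\alpha^j$, and that $\mathbb R^\Theta$ is the direct sum of the $V_j$. It also follows that no other pair has $e>0$.

Every active pair has $e>0$, by the first of these two displays. So the pairs $(s^j,\alpha^j)$ are all the active pairs. Directness of the sum shows that the linear equations for the $y^j$ have a unique solution.

It remains to consider the equations $u_1(\theta,s^j,\alpha^j)=z(\theta)$ for $\theta\in\Theta_j$. Let $(\dot z,(\dot\alpha^j)_j)$ solve the homogeneous system, with each $\dot\alpha^j$ supported on $A_j$ and summing to zero. For $y\in V^1(s^j,\Theta_j,A_j)$,
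$$y\cdot\dot z=\sum_a\dot\alpha^j(a)\sum_\theta y(\theta)u_1(\theta,s^j,a)=0.$$
These spaces span $\mathbb R^\Theta$ by (G1), so $\dot z=0$. By (G1) again, the matrix of sender payoff differences on $\Theta_j\times A_j$ has rank $|A_j|-1$, so $\dot\alpha^j=0$.

The full system is square, and hence nonsingular. There are finitely many possible lists of at most $n$ supports, so $Z$ is finite.

**Step 3: Part (iii).** Require $c$ to avoid every proper subspace of the form $V(s,\Theta,A')+\mathbb R^{\Theta'}$.

Given a defense $(y,\alpha)$, let $\Theta'$ be the support of $y$ and let $A'$ be the set of pure best replies to $c+y$. Then $c$ lies in the corresponding sum, which must therefore be $\mathbb R^\Theta$. The space $V(s,\Theta,A')$ contains $c+y\neq0$, so it has dimension $n-|A'|+1$. Hence $|\Theta'|\ge|A'|-1$.

If $(s,\alpha)$ is not active, Step 2 gives $e(s,\alpha)\le0$. Thus
$$|\Theta(s,\alpha)|\ge|\Theta'|\ge|A'|-1\ge|\operatorname{supp}\alpha|-1\ge|\Theta(s,\alpha)|,$$
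and equality holds throughout. By (G1), both players' square matrices of payoff differences on $\Theta'\times A'$ are invertible. They determine $\alpha$ and $y$. ∎

### A.2 Proof of Proposition 2

Let the outcome have sender payoffs $z$. Write the lower bounds as $x_s\ge\underline x_s$ and $\alpha_s\ge\underline\alpha_s$.

**Only if.** Fix an unsent signal $s$ and a strictly positive $c$. Take vanishing lower bounds with $\underline x_s=\varepsilon c$. The other bounds can be chosen so that they come from trembles in the normal form.

Stability gives equilibria of the constrained games whose outcomes converge to the given one. Write their masses at $s$ as $\varepsilon(c+y^\varepsilon)$, where $y^\varepsilon$ is supported on types for whom $s$ is optimal. If $y^\varepsilon$ were unbounded, its limiting direction would give an active pair at $s$, contrary to Proposition 1(ii). So any limit point of $(y^\varepsilon,\alpha_s)$ is a defense against $c$.

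**If.** Fix small lower bounds. At each unsent signal $s$, approximate $\underline x_s$ by generic vectors and choose a defense against each. Infinitely many of these defenses have the same supports. By Proposition 1(iii), they have the same response $\alpha$ and the same linear formula for $y$.

Passing to the limit gives a defense $(y,\alpha)$ against $\underline x_s$ with $|y|\le C|\underline x_s|$. The response $\alpha$ belongs to a finite set that does not depend on the bounds. Set $x_s=\underline x_s+y$.

At the sent signals, insert these small masses and the lower bounds into the nonsingular system of Proposition 1(ii). Solving it gives nearby masses, responses, and payoffs $z'$. At each unsent signal, solve the nonsingular system for the response, with $z'$ in place of $z$ and with the lower bounds inserted.

All the indifference conditions now hold, and all strict inequalities persist. The result is an equilibrium of the constrained game with a nearby outcome. ∎

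### A.3 Proof of Lemma 1

This proof and the next use a form of uniform consistency.

**Fact 2** (Diaconis and Freedman, 1990). *Fix a full-support prior on a finite-dimensional simplex and $\eta>0$. There are $C,\kappa>0$ such that, after any sample of size $t$, the posterior puts mass at most $Ce^{-\kappa t}$ on the distributions farther than $\eta$ from the empirical distribution.*

The argument follows the familiar pattern for confidence-bound policies that goes back to Lai and Robbins (1985).

Fix $\theta$ and rescale her payoffs to lie in $[0,1]$. With $\Delta$ rescaled accordingly, put $\eta=\Delta/7$ and $H=1/(1-\beta)$.

For a given utterance, let $X_0,X_1,\dots$ be the payoffs from its successive uses. Let $w(p)$ be their mean when responses have distribution $p$, and let $\bar w$ be the largest possible payoff. The Gittins index at posterior $\nu$ is
$$G(\nu)=\sup_{\tau\ge1}\frac{\mathbb E_\nu\sum_{t<\tau}\beta^tX_t}{\mathbb E_\nu\sum_{t<\tau}\beta^t},$$
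where $\tau$ ranges over stopping times. An optimal policy always chooses an utterance with the highest index (Gittins, 1979).

Given $p$, the payoff $X_t$ is independent of the event $\{\tau>t\}$. So for every $v\ge0$,
$$\mathbb E_\nu w\le G(\nu)\le v+H\,\nu(w>v).\tag{3}$$

**Step 1: Indices start high.** Suppose that $\nu(w\ge\bar w-\eta)\ge H^{-1/2}$. Consider the rule that tries the utterance $N=\lceil H^{1/4}\rceil$ times, and continues forever if and only if the sample mean is at least $\bar w-2\eta$. By Hoeffding's inequality,
$$\mathbb E_\nu\sum_{t<\tau}\beta^t\big(X_t-\bar w+3\eta\big)\ge-N+\beta^NH\Big[2\eta H^{-1/2}\big(1-e^{-2\eta^2N}\big)-e^{-2\eta^2N}\Big].$$
The right side is positive for large $H$, so $G(\nu)\ge\bar w-3\eta$.

Choose a set $E$ of positive prior probability on which $w\ge\bar w-\eta$ and every response has probability at least some $q>0$. After $t$ observations, the posterior probability of $E$ is at least $q^t$ times its prior probability.

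Hence there is $b_0>0$ such that, for large $H$, the index is at least $\bar w-3\eta$ after any $t\le t_0=\lfloor b_0\log H\rfloor$ observations.

**Step 2: The better utterance is rarely abandoned.** Draw in advance an independent sequence of responses for each utterance. Let $w_i$ and $w_j$ be the true mean payoffs. Let $\mathcal B$ be the event that the mean of the first $t$ payoffs from $j$ is below $w_j-2\eta$ for some $t>t_0$.

For large $H$, Fact 2 puts the posterior mean within $\eta$ of the sample mean whenever $t>t_0$. By Step 1 and (3), outside $\mathcal B$ the index of $j$ is always at least $w_j-3\eta\ge w_i+4\eta$.

Hoeffding's inequality gives
$$\mathbb P(\mathcal B)\le\sum_{t>t_0}e^{-8\eta^2t}\le CH^{-b}$$
for some $C,b>0$.

Next let $\chi=1-\max_a\alpha_j(a)$. If $\chi\le\eta$, then $\mathcal B$ requires the empirical frequency of actions other than the most likely one to exceed $\eta$ at some time. The maximal inequality for averages of nonnegative i.i.d. variables gives $\mathbb P(\mathcal B)\le\chi/\eta$. This bound is trivial if $\chi>\eta$.

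**Step 3: Experiments are few.** Outside $\mathcal B$, the sender uses $i$ only when its index is at least $w_i+4\eta$.

Suppose that she has used $i$ exactly $t$ times, with sample mean at most $w_i+\eta$. By Fact 2 and (3) with $v=w_i+2\eta$, its index is at most $w_i+2\eta+CHe^{-\kappa t}$. This is below $w_i+4\eta$ once $t\ge C'\log H$, for a suitable constant $C'$.

Over an infinite life, the expected number of uses of $i$ outside $\mathcal B$ is therefore at most
$$1+C'\log H+\sum_{t\ge0}e^{-2\eta^2t}=O(\log H).$$
Each age has population weight at most $1-\gamma_1$, and $H\le1/(1-\gamma_1)$. Thus
$$\mathscr R_1[\alpha]_i(\theta)\le\mathbb P(\mathcal B)+O\big((1-\gamma_1)\log H\big)\le\mathbb P(\mathcal B)+O\big((1-\gamma_1)^{1/2}\big).$$
No constant depends on $\alpha$. ∎

### A.4 Proof of Lemma 2

**Part (ii).** Receivers younger than $\sqrt T$ have mass $O(T^{-1/2})$. By Hoeffding's inequality, all but an exponentially small share of the others have seen at least $\lambda(\theta)\sqrt T/2$ senders of each type $\theta$, with empirical frequencies within $\eta/2$ of the truth. Apply Fact 2.

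**Part (i).** Fix $\theta$ and take $\eta\le1$. Put $k_i=c_i(\theta)/\lambda(\theta)$ and $\bar k=1+\sum_ik_i$.

Outside a share of receivers that can be made arbitrarily small by choosing a large constant $C_0$ and then a large $T$, a receiver has seen $t\in[T/C_0,C_0T]$ senders of type $\theta$. We may also assume that their empirical distribution $f$ is within $T^{-1/3}=o(\varepsilon)$ of the truth.

Fix such a sample and put $v_i=\max\{f_i,\varepsilon k_i\}$. Since $\eta$ is arbitrary, it suffices to show that the posterior probability of
$$\mathcal N=\{p:\ |p_i-v_i|>\eta(v_i+\varepsilon)\text{ for some }i\}$$
is $o(\varepsilon)$, uniformly over such samples.

Let $\ell(f,p)=f\log(f/p)-f+p\ge0$, with $0\log0=0$. The posterior density is proportional to $h_\theta(p)e^{-tD(p)-P(p)}$, where
$$D(p)=\sum_i\big[\ell(f_i,p_i)-\ell(f_i,v_i)\big],\qquad P(p)=\sum_{i:\,k_i>0}\Lambda(p_i/k_i).$$
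The $i$th term of $D$ can be written as
$$f_i\log\frac{v_i}{p_i}+p_i-v_i=\ell(v_i,p_i)+(v_i-f_i)\log\frac{p_i}{v_i}.\tag{4}$$
Here $0\le v_i-f_i\le\varepsilon k_i$, and $v_i-f_i>0$ only if $v_i=\varepsilon k_i$. Fix $\zeta=\eta^2/(48(\bar k+|I|))$.

*A lower bound on the exponent over $\mathcal N$.* Suppose first that $p_i<(1-\zeta)\varepsilon k_i$ for some $i$. Then $P(p)\ge\Lambda((1-\zeta)\varepsilon)$, whose ratio to $T\varepsilon$ diverges by (1). Also $D(p)\ge-\sum_i\ell(f_i,v_i)\ge-\varepsilon\bar k$. So $tD+P\ge\eta^2t\varepsilon$ for large $T$.

Otherwise, (4) gives $D(p)\ge\sum_i\ell(v_i,p_i)-2\zeta\varepsilon\bar k$. For a coordinate with $|p_i-v_i|>\eta(v_i+\varepsilon)$,
$$\ell(v_i,p_i)\ge(\sqrt{p_i}-\sqrt{v_i})^2\ge\frac{(p_i-v_i)^2}{2(p_i+v_i)}\ge\frac{\eta^2\varepsilon}{6}.$$
In both cases, on $\mathcal N$ we have
$$tD+P\ge t\varepsilon\,(\eta^2/6-2\zeta\bar k).$$

*An upper bound on the exponent over a small box.* Let $j$ be a largest coordinate of $f$, so that $v_j=f_j\ge1/|I|$ for large $T$. Consider the distributions with $p_i\in[v_i+\zeta\varepsilon,\,v_i+2\zeta\varepsilon]$ for all $i\ne j$. They have $p_j=f_j-O(\varepsilon)$.

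On this box, (4) gives $D\le2\zeta\varepsilon|I|+O(\varepsilon^2)$. By (1),
$$P\le|I|\,\Lambda\big((1+\zeta/\bar k)\varepsilon\big)=o(T\varepsilon).$$
The integral of $h_\theta$ over the box is at least $\varepsilon^{C}$ for some constant $C$, while its integral over the simplex is finite.

Comparing the two bounds, the posterior probability of $\mathcal N$ is $O(\varepsilon^{-C}e^{-\eta^2t\varepsilon/12})$. This is $o(\varepsilon)$, because $t\varepsilon\ge T\varepsilon/C_0$ exceeds every power of $1/\varepsilon$ for large $T$. ∎

### A.5 Proof of Theorem 1(ii)

I use the fixed-point index for upper hemicontinuous correspondences with nonempty compact convex values on a polytope. It is additive, invariant under homotopies with no boundary fixed points, and multiplicative on products. A nonzero index implies a fixed point. See McLennan (2018).

I also use a special case of a congruence for equivariant maps.

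**Fact 3** (Komiya, 1988). *Let a continuous self-map of a polytope commute with a linear involution of that polytope. Let $U$ be a relatively open set that is invariant under the involution and has no fixed point of the map on its boundary. Then the index on $U$ has the same parity as the index of the map's restriction to the points fixed by the involution, taken over those that lie in $U$.*

Fix an outcome in $O(\mathbf c)$ with sender payoffs $z^*$. Let $D_s$ be the set of responses at $s$ that are active at $z^*$ or belong to a defense of $z^*$ against some $c_{(s,m)}$. This set is finite by Proposition 1.

Choose $\rho\in(0,1)$ so that every other point of $Z$ is more than $\rho$ from $z^*$, and distinct points of each $D_s$ are more than $2\rho$ apart. Put $R=2+\max|u_1|$.

**Step 1: A static model.** A *slot* is a triple $(s,c,W)$, where $c$ is the connotation of some word at $s$. The slot is *free* if $W=\Delta(A_s)$. It is *pinned* if $W$ is the relatively open ball of radius $\rho$ around a point of $D_s$.

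A *system* $L$ is a list of at most $|I|$ slots $(s_i,c_i,W_i)$. There are finitely many systems. On the polytope
$$[-R,R]^\Theta\times\prod_i\big([0,2]^\Theta\times\Delta(A_{s_i})\big),$$
let $\Psi(z,x,\alpha)$ be the set of points $(z',x',\alpha')$ such that

- $z'$ maximizes $z'\cdot\big(\sum_ix_i-\lambda\big)$;
- each $x_i'$ maximizes $x_i'\cdot\big(u_{s_i}(\alpha_i)-z\big)$;
- each $\alpha_i'$ belongs to $B_{s_i}(x_i\vee\varepsilon c_i)$.

Let $U$ be the set where $\|z-z^*\|<\rho$ and $\alpha_i\in W_i$ for all $i$.

At a fixed point in $\overline U$, the vector $z$ is interior, so $\sum_ix_i=\lambda$. Then each $x_i(\theta)<2$. Hence $u_{s_i}(\alpha_i)\le z$, with equality wherever $x_i(\theta)>0$.

Along a convergent sequence of such fixed points with $\varepsilon\to0$, Lemma 3 therefore applies to every slot. The limit is an equilibrium, so its payoffs lie in $Z$ and must equal $z^*$. Each pinned response converges to a point of $D_{s_i}$, which must be the center of its ball.

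Call this the *limit argument*. It shows that, for all small $\varepsilon>0$, there is no fixed point on $\partial U$. Let $\iota(L)$ be the index of $\Psi$ on $U$, modulo 2. By homotopy invariance it is the same for all small $\varepsilon$.

The correspondence $\Psi$ has the form $w\mapsto\arg\max_{w'}w'\cdot F(w)$ with $F$ continuous. Let $G(w)$ be the Euclidean projection of $w+F(w)$ on the polytope. We have $F(w)\cdot(w'-w)\ge0$ for $w'\in\Psi(w)$, and $F(w)\cdot(G(w)-w)\ge\|G(w)-w\|^2$. So every convex combination of $\Psi$ and $G$ has the same fixed points, and the two have the same index.

Suppose that $F$ is affine near a fixed point, that all unused choices are strictly inferior there, and that the indifference equations are nonsingular. Then $G$ is locally affine with an isolated fixed point, whose index is $\pm1$. Call such a fixed point *regular*.

**Step 2: Three properties of $\iota$.**

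*(P1) A system consisting of one pinned slot around each active pair has $\iota=1$.*

At $\varepsilon=0$, Proposition 1(ii) shows that there is exactly one fixed point in $\overline U$, and that it is regular. The index is unchanged for small $\varepsilon$.

*(P2) The connotation of a free slot does not affect $\iota$.*

Move the connotation along a line segment. The limit argument still applies, since a free slot has no boundary to avoid.

*(P3) Duplicating a slot does not affect $\iota$.*

The map $G$ commutes with the exchange of the two copies. On the points where the copies agree, it is the map for the original system, except that this slot's mass has weight 2 in $\sum_ix_i$. Apply Fact 3, and then lower the weight continuously to 1. The limit argument excludes boundary fixed points throughout, because a positive multiple of a defense against $0$ is again one.

**Step 3: Adding a pinned slot.** Fix $s$ and a ball $W$ around a point of $D_s$. I claim that there are numbers $d(c)$, independent of $L$, and $J(L)$, independent of $c$, such that
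$$\iota\big(L+(s,c,W)\big)\equiv d(c)\,\iota(L)+J(L)\pmod 2.\tag{5}$$
Moreover, if the center of $W$ is not active and belongs to a defense against $c$, then $d(c)\equiv1$ and $J(L)\equiv0$.

Label the new slot $0$. Let $\mathcal C$ be the convex hull of the connotations at $s$. Modify $\Psi$ by adding a bonus $\xi\in\mathbb R^\Theta$ to $u_s(\alpha_0)$.

By the limit argument, there is $\eta>0$ such that, whenever $\varepsilon<\eta$ and $\|\xi\|<\eta$, there is no fixed point on $\partial U$ in either of these cases:

- $c_0$ is one of the connotations at $s$;
- $c_0\in\mathcal C$ and $\varepsilon<\eta|x_0|$.

In the second case, a sequence of counterexamples with $\eta\to0$ would make the limit of $\alpha_0$ active, and hence equal to the center of $W$. The first case shows that a bonus of this size leaves the index unchanged.

After reducing $\eta$, we may also assume that no defense of $z^*-\xi$ against a connotation at $s$ has its response on $\partial W$. This is because, as in the proof of Theorem 2, such responses accumulate in $D_s$ as $\xi\to0$.

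Fix such a $\xi$ for which no response in $\overline W$ is active at $z^*-\xi$. If the center of $W$ is not active, take $\xi=0$. Otherwise almost any small $\xi$ will do. Indeed, by (G1), a response $\alpha$ can be active at $z'$ only if $z'$ agrees with $u_s(\alpha)$ on at least $|\operatorname{supp}\alpha|$ types. This confines $z'$ to finitely many proper affine subspaces.

For $t\in[0,1]$, define $\Psi^t$ by making two further changes. Give $x_0$ weight $t$ in $\sum_ix_i$, and let $x_0'$ respond to $tz+(1-t)z^*$ in place of $z$.

Consider fixed points of $\Psi^t$ in $\overline U$ with $|x_0|\le\sigma$, along a convergent sequence with $\sigma\to0$ and $\varepsilon/\sigma\to0$. Allow $t$ and $c_0\in\mathcal C$ to vary. Since $x_0\to0$, the limit argument applies to the slots of $L$. So $z\to z^*$, and their pinned responses converge to the centers.

Lemma 3 applies to slot $0$ with payoff vector $z^*-\xi$. The limiting response is not active, so $|x_0|=O(\varepsilon)$, and this response belongs to a defense against the limit of $c_0$.

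It follows that, for small $\sigma$ and small $\varepsilon/\sigma$, no fixed point in $\overline U$ has $|x_0|=\sigma$. If $c_0$ is one of the connotations, there is also none on the boundary of $U\cap\{|x_0|<\sigma\}$. Choose such $\sigma$ and $\varepsilon<\eta\sigma$, the same for every $L$.

The index is now the sum of the indices on two regions.

- On $U\cap\{|x_0|<\sigma\}$, lower $t$ to $0$. The correspondence becomes the product of the one for $L$ and one for slot $0$ facing the fixed vector $z^*-\xi$. The index is $d(c)\iota(L)$ modulo 2, where $d(c)$ is the index of the second factor.
- On $U\cap\{|x_0|>\sigma\}$, keep $t=1$ and move $c_0$ within $\mathcal C$. There are no boundary fixed points, so the index $J(L)$ does not depend on $c$.

This proves (5).

Now suppose that the center of $W$ is not active and belongs to a defense $(y,\alpha)$ against $c$. By Lemma 3, the second region has no fixed points for small $\varepsilon$, so $J(L)=0$. By Proposition 1(iii), the problem for slot $0$ has exactly one fixed point in the first region. It has response $\alpha$, with mass $\varepsilon(c+y)$ on the support of $y$ and zero elsewhere. This fixed point is regular, so $d(c)=\pm1$.

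**Step 4: Assigning all the words.** Start from the system in (P1), using distinct words for distinct active pairs with the same signal. There are enough words because the outcome arises in $\Gamma^M$. We enlarge the system one signal at a time, keeping $\iota=1$.

Let $s$ be a sent signal, and choose one active response $\alpha^1$ at $s$. Let $L$ be the current system without the slot for $\alpha^1$. Write $\mathsf p(c)$ for the slot at $s$ with connotation $c$ pinned around $\alpha^1$, and $\mathsf f$ for a free slot at $s$.

Every equilibrium with payoffs $z^*$ uses $(s,\alpha^1)$, and no slot of $L$ can supply it. So for small $\varepsilon$, at every fixed point in the region for $L+\mathsf f$, the free slot's response lies in the ball around $\alpha^1$. By additivity and (P2),
$$\iota(L+\mathsf p(c))=\iota(L+\mathsf f)=1\quad\text{for every connotation }c\text{ at }s.\tag{6}$$

Let $c^1,\dots,c^q$ be the connotations of the words at $s$ that $L$ does not use. If $q=1$, there is nothing to do. Otherwise there are two cases.

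*Case 1: $\iota(L+\mathsf f+\mathsf p(c^l))=1$ for some $l$.* Pin word $l$ around $\alpha^1$ and leave the other $q-1$ words free. By (P2) and (P3), the resulting system has $\iota=1$.

*Case 2: $\iota(L+\mathsf f+\mathsf p(c^l))=0$ for every $l$.* Apply (5) to the system $L+\mathsf f$. By (6), all the numbers $d(c^l)$ have the same parity. Pin all $q$ words around $\alpha^1$. By (5), replacing each $c^l$ in turn with $c^1$ leaves $\iota$ unchanged. By (P3) and (6), the resulting system has $\iota=\iota(L+\mathsf p(c^1))=1$.

Finally, let $s$ be unsent. Since the outcome is in $O(\mathbf c)$, each word $m$ has a defense against $c_{(s,m)}$. Its response is not active, by Proposition 1(ii). Add a slot pinned around that response. By Step 3, this preserves $\iota$.

We have obtained a system with one slot for each utterance and with $\iota=1$.

**Step 5: Passing to the learning model.** Let $\bar z_\theta(\alpha)=\max_iu_1(\theta,s_i,\alpha_i)$. On the polytope of the final system, define
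$$\mathscr R(z,x,\alpha)=\big(\bar z(\alpha),\ \mathscr R_1[\alpha],\ \mathscr R_2[x]\big),$$
extending $\mathscr R_2$ continuously by projecting $x$ on the set of sender strategies. The fixed points of $\mathscr R$ are the steady states.

Consider a fixed point of $t\mathscr R+(1-t)\Psi$ with $t<1$, and let $(z',x',\alpha')$ be the element of $\Psi$ involved.

- If $z(\theta)>\bar z_\theta(\alpha)$, then every $x_i'(\theta)$ is zero. So $\sum_ix_i(\theta)<\lambda(\theta)$ and $z'(\theta)=-R$. This forces $z(\theta)<\bar z_\theta(\alpha)$, a contradiction.
- If $z(\theta)<\bar z_\theta(\alpha)$, then some $x'_i(\theta)$ equals 2. So $\sum_ix_i(\theta)>\lambda(\theta)$ and $z'(\theta)=R$. This forces $z(\theta)>\bar z_\theta(\alpha)$, again a contradiction.

Hence $z=z'=\bar z(\alpha)$. Since $z'$ is interior, $\sum_ix_i=\lambda$. Moreover, $x'$ is supported on best replies. For $t=1$, the equalities $z=\bar z(\alpha)$ and $\sum_ix_i=\lambda$ are immediate.

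Now take any convergent sequence of such fixed points in $\overline U$, with $t\in[0,1]$ arbitrary, along a subsequence of the patient sequence. Condition (a) of Lemma 3 holds by Lemma 1.

For condition (b), pass to a subsequence on which the normalization of $x_i\vee\varepsilon c_i$ converges to $\mu$. The limit points of $\alpha_i'$ lie in $B_{s_i}(\mu)$ by the definition of $\Psi$. Those of $\mathscr R_2[x]_i$ lie there by Lemma 2(i). Since $B_{s_i}(\mu)$ is convex, so does the limit of $\alpha_i$.

The limit argument therefore applies. For all sufficiently late terms of the patient sequence, the homotopy has no fixed point on $\partial U$. So $\mathscr R$ has odd index on $U$, and there is a steady state in $U$.

Every limit point of these steady states is an equilibrium with sender payoffs $z^*$. By Proposition 1(ii), their outcomes converge to the given outcome. ∎
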